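# How Much Does a Monopolist Fail to Learn by Price Experimentation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist with discount factor $\delta$ sells repeatedly to consumers who share an unknown reservation value. Aghion, Bolton and Jullien showed that learning is incomplete when the prior has a density bounded above and away from zero. We prove that learning is almost surely incomplete for every atomless prior, and that for any prior the expected long-run loss per period is at most $5(1-\delta)$. For a positive Hölder density we find the exact order of this loss. It is $(1-\delta)/L$, where $L=\ln\frac1{1-\delta}$. The length of the limiting information interval is typically smaller still, namely $(1-\delta)L^{-\log_2e+o(1)}$, and its logarithm is asymptotically normal.

JEL Classification: D42, D83

Key words: price experimentation, incomplete learning, patient monopolist, Bayesian search.

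## Introduction

A firm that learns about demand from its own sales pays for the information with lost revenue. Since Rothschild [1974] and McLennan [1984] it has been known that such a firm may settle on the wrong price. Two further questions arise. Does this outcome depend on the shape of the firm's prior beliefs? And how wrong is the final price?

We answer both in the deterministic model of Aghion-Bolton-Jullien [1988], henceforth ABJ. All consumers have the same reservation value $v$, and the firm observes only whether its price is accepted. Theorem 1 of ABJ says that prices are eventually non-decreasing and that the information interval does not shrink to $\{v\}$. They prove it for the uniform prior and extend it to densities bounded above and away from zero. Their proof shows that the firm stops experimenting on every sufficiently short interval.

Aghion-Bolton-Harris-Jullien [1991] develop a general theory of when experimentation leads to the best action. Johari-Schmit [2018] prove a stopping property like that of ABJ in a broader threshold model, under non-degeneracy and Lipschitz conditions on posteriors. Another line of work measures the total cost of learning. Kleinberg-Leighton [2003] show that regret over $T$ periods is of order $\log\log T$, and Karp-Koutsoupias-Papadimitriou-Shenker [2000] obtain a similar order in a bandwidth search problem. We borrow from these last two papers the idea of squaring the length of the interval at each refusal.

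A simple example suggests how large the final error should be. Let $v$ equal $v_1$ or $v_2<v_1$ with equal probabilities. Trying $v_1$ yields $(v_1+\delta v_2)/(2(1-\delta))$, while charging $v_2$ forever yields $v_2/(1-\delta)$. The firm therefore never experiments if $v_1-v_2<(1-\delta)v_2$, and its long-run loss can be of order $1-\delta$. The stopping threshold of ABJ is of the same order.

Section I shows that this order is the worst possible over all priors. It also extends the theorem of ABJ, in almost sure form, to every prior, including priors for which the stopping property fails.

Section II contains the main result. For smooth priors, including the uniform prior, $1-\delta$ is the wrong order: the optimal firm ends far inside its stopping region. We find the order of every positive moment of the length of its final interval, and prove a limit law for that length. Regret bounds do not give such results, since moving the limit price by $1-\delta$ changes discounted profits by only a bounded amount. To our knowledge, neither the prior-free theorem nor these asymptotics have appeared before.

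## I. Incomplete learning under an arbitrary prior.

The value $v\in[0,1]$ has prior $\mu$ and mean $m$. At $t=0,1,\dots$ the firm posts a price $P_t\ge0$, as a function of past sales, and earns $\pi_t=P_t\mathbf 1\{P_t\le v\}$. It maximizes $E\sum_t\delta^t\pi_t$, where $0<\delta<1$.

Let $\underline v_t$ be the highest price accepted before $t$, or $0$ if there is none. Let $I_t$ be the interval of values consistent with sales before $t$. Write $V(I)$ for the maximal profit under the prior $\mu(\cdot\mid I)$. Put

$$I_\infty=\bigcap_tI_t,\qquad \ell=\text{length of }I_\infty,\qquad P_\infty=\lim_t\underline v_t,$$

$$N=\sum_t\mathbf 1\{P_t>v\},\qquad D=\sum_t\underline v_t\mathbf 1\{P_t>v\}.$$

Thus $N$ counts refusals, and $D$ is the undiscounted safe revenue that they sacrifice. We also write

$$\tau=1-\delta,\qquad L=\ln(1/\tau),\qquad K=\lceil\log_2\max(L,1)\rceil,\qquad a_k=\tau^{2^{-k}}.$$

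Note that $a_{k-1}=a_k^2$ and $a_K\ge1/e$.

Our results hold for every optimal policy. One exists if $\mu$ is atomless, because expected profit is then continuous on the compact product space of policies with prices in $[0,1]$. An optimal policy remains optimal after each history of positive probability. At such a history it never prices below $\underline v_t$, and if $V(I_t)>0$ it never posts a price that is almost surely refused.

We first bound the cost of learning, using a variant of the Kleinberg-Leighton search with geometrically decreasing steps. Call $1-\pi_t/v$ the *loss* in period $t$.

**Proposition 1:** *(a) If it is known that $x\le\ln v\le y$, then for each $k\ge0$ some policy has discounted loss at most $k+(y-x)/a_k$ for every such $v$.*

*(b) If it is known only that $\ln v\le y$, some policy has discounted loss at most $K+2+e\,(y-\ln v)$ for every such $v>0$.*

**Proof:** (a) Let $s=y-x$. For $k=0$, post $e^x$ forever. For $k\ge1$, let $d_i=s(1-a_k)^i$ and post the log prices $y-d_1,y-d_2,\dots$ until one is refused. If none is, the loss is at most $s/a_k$.

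If the $i$-th is refused, the accepted offers lose at most $\sum_{j=0}^{i-2}d_j=(s-d_{i-1})/a_k$, and the refusal loses $1$. The remaining interval has log length $a_kd_{i-1}$, so by induction it can be handled at a loss of at most $k-1+d_{i-1}/a_k$. Adding the three terms gives (a).

(b) Post the log prices $y-a_K,y-2a_K,\dots$ until a sale occurs. This takes at most $1+e(y-\ln v)$ periods. Then apply (a) with $k=K$. QED

Since $e\,v\ln(1/v)\le1$, part (b) with $y=0$ gives

$$m/\tau-V(I_0)\le m(K+2)+1.\tag{1}$$

It is a standard fact in Bayesian learning that the value is a submartingale. The next proposition uses its increments to convert (1) into an undiscounted bound.

**Proposition 2:** $\ E\sum_t\tau V(I_{t+1})\mathbf 1\{P_t>v\}\le m(K+2)+1.$

**Proof:** The Bellman equation $V(I_t)=E_t[\pi_t+\delta V(I_{t+1})]$ gives

$$E\sum_{t<T}\big(\tau V(I_{t+1})-\pi_t\big)=EV(I_T)-V(I_0)\le m/\tau-V(I_0).$$

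Each summand is non-negative, because an accepted price can be repeated forever. After a refusal the summand is $\tau V(I_{t+1})$. Let $T\to\infty$ and use (1). QED

**Theorem 1:** *Let $\mu$ be any prior and let $\delta\in(0,1)$.*

*(a) For $\mu$-almost every $v>0$, $N$ is finite, prices are eventually non-decreasing with limit $P_\infty$, and $\mu(I_\infty)>0$. Moreover $\ell>0$ for such $v<1$. If $\mu$ is atomless, then $P_\infty<v$ almost surely.*

*(b) $ED\le m(K+2)+1$.*

*(c) Almost surely, $E[v-P_\infty\mid I_\infty]\le5\tau\sup I_\infty$. In particular, $E(v-P_\infty)\le5(1-\delta)$.*

**Proof:** (b) Apply Proposition 2 and the inequality $\tau V(I_{t+1})\ge\underline v_t$.

(a) By Proposition 2, $N$ is finite almost surely on the event $\liminf V(I_t)>0$. This event occurs whenever a positive price is accepted. If none is, then $I_t\supseteq[0,v]$ for all $t$, so $\tau V(I_t)\ge p\,\mu([p,v])$ for every $p>0$. For almost every $v>0$ we have $\mu((0,v])>0$, and this bound is then positive for some $p$. Hence $N<\infty$.

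After the last refusal, $P_{t+1}\ge\underline v_{t+1}\ge P_t$. If $v<1$, the finitely many refused prices leave a right neighborhood of $v$ inside $I_\infty$. Finally, only countably many sales histories have $N<\infty$. Those of probability zero therefore form a null set, and $P_\infty$ takes only countably many values on $\{N<\infty\}$. This proves the remaining claims.

(c) The value $v=0$ contributes no gap, so consider a limit interval $J$ with $\mu(J)>0$ and $N<\infty$. Let $x=P_\infty$ and $y=\sup J$. Along its history, $\mu(\cdot\mid I_t)\to\mu(\cdot\mid J)$ in total variation, and $\pi_t\to x$ on $J$. Hence $V(J)=\lim V(I_t)=x/\tau$.

Under $\mu(\cdot\mid J)$, consider posting $x+\tau y2^i$ for $i=0,1,\dots$ until a refusal, and then returning forever to the last accepted price, or to $x$ if there is none. Put $g=v-x$.

If $g<\tau y$, this policy earns at least $x/\tau-y$. Otherwise the last accepted index $j$ satisfies $\tau y2^j>g/2$ and $\tau\le2^{-j}$. Thus $\delta^j\ge1-j2^{-j}\ge1/2$, and the policy earns at least $x/\tau+g/(4\tau)-y$.

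In both cases it earns at least $x/\tau+g/(4\tau)-5y/4$. Since $V(J)=x/\tau$, we obtain $E[g\mid J]\le5\tau y$. QED

Two remarks show that the theorem is tight.

1) "Almost every" cannot be replaced by "every". Let $\mu$ have distribution function $F(\frac12+u)=e^{2-1/u}$ for $0<u\le\frac12$. When the firm's upper bound is $\frac12+u$, the price $(1+u)/2$ is refused with probability $r=e^{-1/u}$. Trying it, keeping it if accepted, and otherwise charging $\frac12$, yields $[(1-r)(1+u)+r\delta]/(2\tau)$. This exceeds $1/(2\tau)$ because $u(e^{1/u}-1)>1$. So the optimal price always exceeds $\frac12$, however short the interval, and for $v=\frac12$ prices decrease forever.

2) The example in the introduction attains the order in (c). Theorem 2(c) below shows that the leading term in (b) is attained too.

## II. The extent of incomplete learning under a smooth prior.

Write $X\asymp Y$ when $X/Y$ stays between two positive constants for all $\delta$ near $1$ and all optimal policies.

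**Theorem 2:** *Suppose that $\mu$ has a strictly positive, Hölder continuous density $f$ on $[0,1]$. Then, as $\delta\to1$:*

*(a) For every $\theta>0$,*
$$E\,\ell^\theta\asymp(1-\delta)^\theta L^{-\log_2(1+\theta)}.$$
*In particular,*
$$E(v-P_\infty)\asymp\frac{1-\delta}{\ln\frac1{1-\delta}}.$$

*(b) The random variable*
$$\frac{\ln\big(\ell/(1-\delta)\big)+\log_2L}{\sqrt{\log_2L}}$$
*converges in law to a standard normal. Hence $\ell=(1-\delta)L^{-\log_2e+o(1)}$ in probability.*

*(c) $N-\log_2L$ is bounded in probability, and $ED\sim m\log_2L$.*

The complete proof is in the appendix. The following outline is informal.

**Sketch of the proof:** Measure prices in logarithms. A firm whose interval has width $s\in(a_{k-1},a_k]$ expects about $k$ more refusals. Suppose that it is at distance $d$ from its upper bound and raises its price by $h$ per period.

Each period costs about $d^2/2$ in underpricing, summed over the values above the price. Each step also leaves behind an interval of width $h$. Apart from the refusals, handling that interval costs about $h^2/(2a_{k-1})$. The cost per unit of length is therefore
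$$\frac{d^2}{2h}+\frac h{2a_{k-1}},$$
which is minimized at $h=a_kd$.

When the refusal comes, $d/s$ is nearly uniform on $[0,1]$. Each refusal thus multiplies the normalized width $s/a_k$ by a nearly uniform factor. After about $K$ refusals the width resembles $\tau U_1\cdots U_K$, with independent uniform $U_i$. The product $U_1\cdots U_K$ has $\theta$-th moment $(1+\theta)^{-K}$, and its logarithm has mean $-K$ and variance $K$.

The appendix shows that every optimal policy behaves in this way, with errors that are summable over the successive refusals.

## III. Conclusion.

Incomplete learning in this model needs no regularity of beliefs. Each experiment that fails must be justified by an increase in the firm's value, and the total increase available is finite.

The size of the final error does depend on beliefs. Its worst-case order is $1-\delta$. Under a smooth prior its mean is smaller by a factor $L$. Since $\log_2e>1$, even that mean is driven by a vanishing fraction of markets.

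We have not determined the constants in Theorem 2(a). We also do not know whether Theorem 2 holds for densities that are merely bounded above and away from zero.

## Appendix: Proof of Theorem 2

**Logarithmic scale.** Prices and values are now measured in logarithms, with $w=\ln v$. An information interval $I=[x,y)$ has *width* $s=y-x$, possibly infinite. Let $W$ be the width of $I_\infty$.

Let $\nu(dv)=v\,\mu(dv)/m$, and let $\alpha\in(0,1]$ be a Hölder exponent of $f$. Under $\nu$, the density of $w$ is $\rho(w)=e^{2w}f(e^w)/m$. It is comparable to $e^{2w}$, and

$$\rho(w)/\rho(w')=1+O(|w-w'|^\alpha)\quad\text{for }|w-w'|\le1.\tag{A1}$$

Unless marked otherwise, probabilities and expectations refer to $\nu$ conditioned on the current interval. Splitting an event $S$ according to whether $v<\nu(S)^{1/2}$ gives

$$\mu(S)\le C\nu(S)^{1/2}.\tag{A2}$$

Maximizing profit under $\mu$ is equivalent to minimizing discounted loss under $\nu$. Let $H(I)$ be the minimal expected discounted loss given $I$, and put $Q(I)=\nu(I)H(I)$. Then

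$$Q([x,y))=\min_{x\le p\le y}\Big\{\nu([x,p))+\int_p^y(1-e^{p-w})\,d\nu+\delta Q([x,p))+\delta Q([p,y))\Big\}.\tag{B}$$

We use the usual verification principle. Suppose that $\underline Q/\nu$ is bounded, and that $\underline Q$ satisfies (B) with "$\le$" on all intervals up to some width. Iterating along an optimal policy then gives $\underline Q\le Q$ on those intervals.

**Constants.** Fix $\theta>0$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $f$ and $\theta$. Choose a large integer $j_0$, put $n=K-j_0$, and then take $\delta$ close to $1$, so that in particular $n\ge3$. We have
$$\exp(-2^{j_0})\le a_n\le\exp(-2^{j_0-1}).$$
Thus all $a_k$ with $k\le n$ are as small as we wish. For these $k$ we have $\tau\le2^{-k}a_k$, and so

$$(k+1)\tau\le2a_{k-1}\quad(k\ge1),\qquad(k+1)\tau\le3a_{k-2}\quad(k\ge2).\tag{A3}$$

Put $\beta=\alpha/2$, $\eta_k=a_k^{\beta/10}$ and $\kappa_k=\sum_{j<k}\delta^j$. When $k$ is fixed we abbreviate
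$$a=a_k,\qquad b=a_{k-1}=a^2,\qquad\eta=\eta_k.$$

**Levels and stages.** The *level* of an interval is the least $k\in\{0,\dots,n\}$ with $s\le a_k$, or $n+1$ if there is none. An interval of level $k\le n$ has *normalized width* $\varepsilon=s/a_k$. It is *regular* if $s>a_k^{7/4}$. A *stage* runs from a given interval until the first date at which the level is lower. All estimates below hold for every optimal continuation.

### Step 1: Three preliminary facts.

*(i) $H(I)\le K+C$ for all $I$, and $H(I)\le k+1$ if $s\le a_k$.*

*(ii) Almost surely $W\le C\tau$, and hence $\ell\asymp vW$.*

*(iii) If $s\le\tau/2$, the firm posts $x$ forever.*

**Proof:** Part (i) follows from Proposition 1, since $E[y-w\mid I]\le C$. Part (ii) follows from Theorem 1(c), since $E_\mu[v-P_\infty\mid I_\infty]\asymp\ell$.

For (iii), let $Q_0(I)=\tau^{-1}\int_I(1-e^{x-w})\,d\nu$ be the cost of posting $x$ forever. Insert $Q_0$ in the braces of (B). For $p>x$, the result exceeds $Q_0(I)$ by
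$$\int_x^pe^{x-w}d\nu-\frac1\tau\int_p^y(e^{p-w}-e^{x-w})\,d\nu\ \ge\ (p-x)\Big(e^{-\tau}\inf_I\rho-\tfrac12\sup_I\rho\Big)>0.$$
So $Q=Q_0$ on these intervals, and $p=x$ is the only minimizer. □

### Step 2: An upper bound on the loss.

*If $k\le n$ and $s\le a_k$, then $H(I)\le\kappa_k+(1+a_k^\beta)\,s/(2a_k)$.*

**Proof:** For $k=0$, post $x$ forever and use (A1). For $k\ge1$, post $y-d_i$ with $d_i=s(1-a)^i$ until a refusal, and then continue optimally. The $i$-th step has length $h_i=ad_{i-1}\le b$. Since $(1-a)^2+1\le2-a$,

$$\frac{d_i^2}2+\frac{h_i^2}{2b}\le\frac{d_{i-1}^2-d_i^2}{2a}.\tag{A4}$$

By induction and (A1),
$$H(I)\le1+\delta\kappa_{k-1}+\frac{1+Ca^\alpha}s\sum_{i\ge1}\Big(\frac{d_i^2}2+\frac{h_i^2}{2b}\Big)\le\kappa_k+(1+Ca^\alpha)\frac s{2a}.$$
Finally, $Ca^\alpha\le a^\beta$. □

### Step 3: A lower bound on the loss.

Put $c_k=a_k(1+a_k^\beta)$, $\lambda_0=0$, and $\lambda_k=22a_{k-1}$ for $k\ge1$. Define
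$$R_k(u)=\min\{1,(u-\lambda_k)^+/c_k\},\qquad\varphi(u)=\sum_{k=0}^n\delta^kR_k(u).$$

*If $s\le a_n$, then $Q(I)\ge\int_I\varphi(y-w)\,d\nu$.*

**Proof:** Fix $p\in[x,y]$, and write $d=y-p$ and $u=p-w$. By the verification principle it suffices to show that

$$\int_x^p[\varphi(d+u)-1-\delta\varphi(u)]\,d\nu\le\int_p^y[1-e^{p-w}-\tau\varphi(y-w)]\,d\nu.\tag{A5}$$

The left integrand is at most $\sum_{j=1}^n(R_j(d+u)-R_{j-1}(u))^+$. The $j$-th term vanishes for $u\ge2a_{j-1}$, because $\lambda_{j-1}+c_{j-1}\le2a_{j-1}$. It is therefore at most $(z_j-R_{j-1}(u))^+$, where $z_j=R_j(d+2a_{j-1})$. Its Lebesgue integral over $u\ge0$ is at most
$$\lambda_{j-1}z_j+c_{j-1}z_j^2/2\le2a_{j-1}.$$

Suppose first that all $z_j$ vanish. The left side of (A5) is then non-positive. Also $d\le20\tau$, and $\tau\varphi(y-w)\le(y-w)/(1+\tau^\beta)$ on $[p,y)$. The right side is at least
$$\rho(p)\frac{d^2}2\Big(1-C\tau^\alpha-\frac{1+C\tau^\alpha}{1+\tau^\beta}\Big)\ge0.$$

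Otherwise let $k$ be the largest index with $z_k>0$. Then $20b<d\le20a$, and $\varphi(y-w)\le k+1$ on $[p,y)$. By (A1) and (A3), the right side of (A5), divided by $\rho(p)$, is at least
$$(1-Ca^\alpha)\,d^2/2-3bd.$$
Since $c_{k-1}/c_k^2\le1/(1+a^\beta)$, the left side, divided by $\rho(p)$, is at most
$$(1+Ca^\alpha)\Big[\frac{(d-20b)^2}{2(1+a^\beta)}+22b^2+4b^2\Big]\le\frac{1+Ca^\alpha}{1+a^\beta}\cdot\frac{d^2}2-5bd+2bd.$$
Here we used $(d-20b)^2\le d^2-20bd$ and $b<d/20$. As $\beta<\alpha$ and $a$ is small, (A5) follows. □

For later use, note that

$$\sum_{i\le j}\int_0^\infty(1-R_i(u))\,du=\sum_{i\le j}\Big(\lambda_i+\frac{c_i}2\Big)\le(1+Ca_j^\beta)\frac{a_j}2.\tag{A6}$$

We have $\varphi\ge\kappa_k-\sum_{i<k}(1-R_i)$ and $\kappa_k\ge k-k^2\tau\ge k-C$. Therefore

$$H(I)\ge k-C\quad\text{for every interval of level }k\le n.\tag{A7}$$

### Step 4: Stages rarely skip many levels.

*Start a stage at level $k$, where $2\le k\le n+1$. Let $\sigma$ be its duration and $\Delta\ge1$ the fall in level. Then*

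$$E\sigma\le Cj_0/b,\qquad\Pr(\Delta\ge j)\le b^{2^{j-3}}\quad(j\ge3).\tag{A8}$$

**Proof:** Before $\sigma$, the current width $s$ exceeds $b$. Let $\bar s=\min(s,1)$. The conditional density of $w$ is at most $C/\bar s$ everywhere, and at least $c/\bar s$ on $[y-\bar s,y)$.

A price above $y-\bar s/2$ is refused with probability at least $c$. Any lower price loses at least $c\bar s$ on $[y-\bar s/4,y)$. Each period before $\sigma$ therefore has conditional expected loss at least $cb$.

On all subintervals, $\tau H\le cb/2$. For $k\le n$ this follows from Step 1 and (A3). For $k=n+1$ it holds because $\tau(K+C)\to0$ as $\delta\to1$. The Bellman equation thus gives
$$H(I_t)-E_tH(I_{t+1})\ge cb/2\qquad(t<\sigma).$$
Summing shows that $\sigma$ is almost surely finite. Using $H(I)\le k+Cj_0$ and (A7), it also gives $E\sigma\le Cj_0E\Delta/b$.

In each period before $\sigma$, the probability of moving to an interval of width at most $u$ is at most $Cu/b$. Take $u=a_{k-j}=b^{2^{j-1}}$, where $3\le j\le k$. Then
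$$\Pr(\Delta\ge j)\le Cj_0\,E\Delta\;b^{2^{j-1}-2}\le Cj_0\,E\Delta\;b^{2^{j-2}}.$$
Summing over $j$ gives $E\Delta\le2+Cj_0b^2E\Delta$. Since $\Delta\le k$, and $j_0b\le j_0\exp(-2^{j_0-1})$ is small, we get $E\Delta\le4$. Both claims follow. □

### Step 5: The outcome of an optimal stage.

*(i) Let $I$ be regular of level $k$, where $1\le k\le n$. There is an event of probability at least $1-C\eta$, determined by the history of the stage, on which the stage is called good. A good stage contains exactly one refusal and ends in a regular interval of level $k-1$, whose normalized width $\varepsilon'$ satisfies*
$$\varepsilon'/\varepsilon=U\,(1+O(\eta)),\qquad U=(y-w)/s.$$

*(ii) From any interval of level $k$, where $2\le k\le n$, the stage ends in a regular interval of level $k-1$ with probability at least $1-C\eta$.*

**Proof:** Put $p_0=x$. Let $p_1\le p_2\le\dots<y$ be the optimal prices as long as no refusal has occurred. Write $J_i=[p_{i-1},p_i)$, $h_i=p_i-p_{i-1}$ and $d_i=y-p_i$. We call the $J_i$ *cells*. Define
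$$A(p)=\frac1{\rho(y)}\Big[\int_p^y(1-e^{p-w})\,d\nu-\tau Q([p,y))\Big],\qquad B(J)=\frac{\delta\,[Q(J)-\kappa_{k-1}\nu(J)]}{\rho(y)}.$$
Let $G(h)=\int_0^h\min(1,u/b)\,du$. With $d=y-p$, Step 1 gives

$$(1-Ca^\alpha)\frac{d^2}2-2(k+1)\tau d\le A(p)\le(1+Ca^\alpha)\frac{d^2}2.\tag{A9}$$

For $J\subseteq I$ of width $h$, we have

$$B(J)\le(1+Ca^\beta)\,h^2/(2b)\quad\text{if }h\le b,\tag{A10}$$
$$B(J)\ge-(1+Ca^\beta)\,b^2/2,\tag{A11}$$
$$B(J)\ge(1-Ca^\beta)\,G(h)-Cb^2.\tag{A12}$$

Indeed, (A10) follows from Step 2. For the other two, use Step 3, (A6) and
$$\varphi-\kappa_{k-1}\ge\delta^{k-1}R_{k-1}-\sum_{i\le k-2}(1-R_i).$$
For (A12) use also $\int_0^hR_{k-1}\ge G(h)/(1+b^\beta)-22b^2$ and $\delta^k\ge1-2b$.

Now sum (B) along any finite non-decreasing sequence of prices from $x$ to $p_r$. This gives
$$Q(I)-Q([p_r,y))-\kappa_k\nu([x,p_r))\le\rho(y)\sum(A+B),$$
with equality for the optimal sequence. So the optimal sequence minimizes $\sum(A+B)$ among all sequences with the same endpoints.

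Compare it with the geometric sequence of Step 2, whose last step we shorten so that it ends at $p_r$. That step costs at most $Cs^2$, and the others are bounded by (A4), (A9) and (A10). Hence, for every $r\ge1$,

$$\sum_{i=1}^r\big(A(p_i)+B(J_i)\big)\le\frac{s^2-d_r^2}{2a}+Ca^\beta\frac{s^2}a.\tag{A13}$$

*Proof of (i).* We have $a^\beta\le\eta^4$, and regularity gives $b/(\eta s)\le\eta^4$. If $d_i>\eta s$, then (A3), (A9) and (A12) imply
$$A(p_i)+B(J_i)\ge(1-C\eta^4)\big(d_i^2/2+G(h_i)\big).$$
These terms are bounded away from zero, so by (A13) there is a first index $r$ with $d_r\le\eta s$. At $i=r$ the same inequality holds after subtracting $Cs^2$ from its right side. Consequently
$$\sum_{i\le r}\Big(\frac{d_i^2}2+G(h_i)\Big)\le\frac{s^2-d_r^2}{2a}+C\eta^4\frac{s^2}a.$$
In particular $\sum_{i\le r}G(h_i)\le Cs^2/a$. Since $s^2-d_r^2=\sum_{i\le r}(2d_ih_i+h_i^2)$, we obtain

$$\sum_{i\le r}\big(X_i+2aG(h_i)\big)\le C\eta^4\frac{s^2}a,\qquad X_i=\frac{d_i^2}2+G(h_i)-\frac{d_ih_i}a-\frac{h_i^2}{2a}.\tag{A14}$$

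Put $\zeta_i=1-d_i/a$. We claim that

$$X_i+2aG(h_i)\ge\begin{cases}(h_i-ad_i)^2/(2b)&\text{if }h_i\le b,\\ h_i\zeta_i^2/2&\text{if }h_i>b.\end{cases}\tag{A15}$$

The first case follows by expanding the square. In the second, drop the index and note that $b<h\le a\zeta$. The function
$$\frac Xh=\zeta-\frac h{2a}-\frac{b\zeta(2-\zeta)}{2h}$$
is concave in $h$, and is at least $\zeta^2/2-a$ at both $h=b$ and $h=a\zeta$. Since $2G(h)\ge h$, the claim follows.

Call $J_i$ *good* if $i<r$, $h_i\le b$ and $|h_i/(ad_i)-1|\le\eta$. By (A14) and (A15), the rest of $I$ has length at most $C\eta s$, as the following cases show.

- Suppose that $i<r$ and $0<h_i\le b$, but $\xi=h_i/(ad_i)$ differs from $1$ by more than $\eta$. The bound in (A15) equals $h_id_i(\xi-1)^2/(2a\xi)$, which is at least $h_i\eta^3s/(4a)$. These cells have total length at most $C\eta s$.
- Cells with $h_i>b$ and $\zeta_i\ge\eta$ have total length at most $C\eta^2s$.
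- Cells with $h_i>b$ and $\zeta_i<\eta$ lie in $[x,x+\eta s]$.
- If $h_r\le b$, then $h_r\le as+C\eta^2s\sqrt a\le C\eta s$.
- The top piece $[p_r,y)$ has length at most $\eta s$.

Call the stage good if $w$ lies in a good cell $J_i$. In that case the width exceeds $\eta s>b$ until the refusal of $p_i$, which ends the stage. The new width satisfies
$$b\ge h_i\ge(1-\eta)a\eta s>a^{7/2}=b^{7/4}.$$
Finally, $\varepsilon'/\varepsilon=h_i/(as)=(1+O(\eta))\,d_i/s$ and $d_i\le y-w\le(1+2a)d_i$. This proves (i).

*Proof of (ii).* By (i) we may assume that $b<s\le a^{7/4}$. Apply (A13) to a single step from $[p_{i-1},y)$, where $d_{i-1}>b$. It gives $A(p_i)+B(J_i)\le Ca^{5/2}$. If $h_i>b$, then (A3), (A9) and (A12) would give $A(p_i)+B(J_i)\ge b/4-Cb^2$, a contradiction. So every refusal ends the stage.

Since the stage ends almost surely, there is a first $r$ with $d_r\le b$. The possible final intervals are $J_1,\dots,J_r$ and $[p_r,y)$. We must bound the total length of those of width at most $b^{7/4}$, which we call *narrow*.

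If $d_i>(1+\eta)b$, then (A3), (A9) and (A11) give
$$A(p_i)+B(J_i)\ge(1-C\eta^4)\frac{d_i^2}2-(1+C\eta^4)\frac{b^2}2\ge\frac{\eta b^2}2.$$
By (A13) there are at most $Cs^2/(a\eta b^2)$ such indices. Their narrow cells have total length at most
$$\frac{Cs^2b^{7/4}}{a\eta b^2}\le\frac{Cs\,a^{1/4}}\eta\le C\eta s.$$
All but three of the other final intervals lie in the zone $b\le y-w\le(1+\eta)b$. The narrow ones among them therefore add at most $\eta b+3b^{7/4}\le C\eta s$. □

By (A1), $U$ has density $1+O(a^\alpha)$ on $[0,1]$. Hence, from a regular interval of level $k\ge1$,

$$E[(\varepsilon'/\varepsilon)^z;\text{ good}]=\frac1{1+z}+O(\eta_k)\tag{A16}$$

for $z=\theta$, for $z=1$, and for purely imaginary $z$ with $|z|\le1$.

The initial interval has level $n+1$. Let $\Omega$ be the event that the first stage ends at level $n$ or $n-1$, and that the second ends one level lower in a regular interval $I^*$. Denote the level of $I^*$ by $k^*\in\{n-2,n-1\}$ and its normalized width by $\varepsilon^*$. Steps 4 and 5 give

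$$\nu(\Omega)\ge1-C\eta_n,\qquad a_{n-2}^{3/4}\le\varepsilon^*\le1\ \text{ on }\Omega.\tag{A17}$$

### Step 6: Proof of part (a).

Let $q=1/(1+\theta)$. At a history with interval $I$, let $g(I)=E[(W/\tau)^\theta\mid I]$.

*Upper bound.* We show by induction that, for a constant $\Lambda$,

$$g(I)\le\Lambda q^k\big(\varepsilon^\theta+\eta_k^{1/3}\big)\quad\text{if $I$ is regular of level }1\le k\le n,\tag{A18}$$
$$g(I)\le3\Lambda q^{k-1}\quad\text{if $I$ has level }0\le k\le n.\tag{A19}$$

By Step 1(ii), $g\le C$ always. At level $0$ we have $g\le\varepsilon^\theta$, so Step 5(i) gives $g\le C(\varepsilon^\theta+\eta_1)$ on regular intervals of level $1$. Thus both bounds hold for $k\le1$ if $\Lambda$ is large.

Let $k\ge2$. By (A8), $Eq^{-2\Delta}\le C$. By Cauchy-Schwarz and (A19) at lower levels, any set $S$ of stage outcomes with probability at most $C\eta$ contributes to $g(I)$ at most
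$$3\Lambda q^{k-1}E[q^{-\Delta};S]\le C\Lambda q^k\eta^{1/2}.$$
If $I$ is regular, then (A16) and $\eta_{k-1}=\eta^2$ give
$$g(I)\le\Lambda q^{k-1}\big[(q+C\eta)\varepsilon^\theta+\eta^{2/3}\big]+C\Lambda q^k\eta^{1/2}.$$
This implies (A18), because $\eta$ is small. For an arbitrary $I$ of level $k$, Step 5(ii) gives $g(I)\le2\Lambda q^{k-1}+C\Lambda q^k\eta^{1/2}$, which implies (A19).

Now condition on the interval reached after the first stage, which has level $n+1-\Delta$. On it, the conditional laws under $\mu$ and $\nu$ have a density ratio between $1/e$ and $e$. By (A2) and (A8), $E_\mu q^{-\Delta}\le C$. Since $\ell\le W$, we get $E_\mu\ell^\theta\le C\tau^\theta q^n$.

*Lower bound.* From a regular interval of level $1$, with probability at least $c$ the stage is good and $1/8\le U\le1/4$. Then $\varepsilon'\le1/2$, so $W=\tau\varepsilon'$ by Step 1(iii). Hence $g\ge c\varepsilon^\theta$ on such intervals. By (A16) and induction, every regular interval of level $k\ge1$ satisfies
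$$g(I)\ge c\,\varepsilon^\theta\prod_{j=2}^k(q-C\eta_j)\ge c\,q^k\varepsilon^\theta.$$

By (A17), with $\nu$-probability at least $1/2$ the event $\Omega$ occurs and $v\ge c$ throughout $I^*$. Since $d\mu/d\nu\ge m$ and $\ell\asymp vW$,
$$E_\mu\ell^\theta\ge c\,a_{n-2}^{3\theta/4}\,\tau^\theta q^n.$$

For fixed $j_0$, the factor $a_{n-2}$ is bounded away from zero, and $q^n\asymp L^{-\log_2(1+\theta)}$. This proves the moment estimate. The estimate of the long-run loss follows from $E_\mu[v-P_\infty\mid I_\infty]\asymp\ell$. □

### Step 7: Proof of parts (b) and (c).

Condition on a history in $\Omega$ ending at $I^*$. Let $\mathcal G$ be the event that the next $k^*$ stages are all good. On $\mathcal G$, let $\varepsilon_0$ be the normalized width on reaching level $0$.

Apply (A16) successively. For imaginary exponents all factors have modulus at most $1$, so the errors add, and $\sum_{k\le n}\eta_k\le2\eta_n$. We obtain

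$$E[(\varepsilon_0/\varepsilon^*)^{it};\mathcal G]=(1+it)^{-k^*}+O(\eta_n)\qquad(|t|\le1).\tag{A20}$$

Taking $t=0$ gives $\Pr(\mathcal G)\ge1-C\eta_n$. Taking $z=1$ in (A16) gives $E[\varepsilon_0;\mathcal G]\le C2^{-k^*}$, which tends to zero as $\delta\to1$.

Given $I^*$, the laws $\mu$ and $\nu$ differ by $O(a_n)$ in total variation. So (A20) also holds under $\mu$. Moreover $\mu(\Omega^c)\le C\eta_n^{1/2}$ by (A2). Hence, outside an event of $\mu$-probability at most $C\eta_n^{1/2}+o(1)$, both $\Omega$ and $\mathcal G$ occur and $\varepsilon_0\le1/2$. By Step 1 the firm then stops, and
$$\ln(\ell/\tau)=\ln(\varepsilon_0/\varepsilon^*)+\ln\varepsilon^*+\ln v+O(1).$$

For fixed $j_0$, the last three terms are bounded in probability and $K-k^*$ is bounded. Let $Z=(\ln(\ell/\tau)+K)/\sqrt K$. Fix a real $u$ and take $t=u/\sqrt K$ in (A20). Since
$$e^{iu\sqrt K}\big(1+iu/\sqrt K\big)^{-k^*}\to e^{-u^2/2},$$
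we find
$$\limsup_{\delta\to1}\big|E_\mu e^{iuZ}-e^{-u^2/2}\big|\le C\exp(-c\,2^{j_0}).$$
The left side does not depend on $j_0$, so it is zero. As $|K-\log_2L|\le1$, this proves (b).

Outside the same exceptional event, $N$ equals $k^*$ plus the number of refusals in the first two stages. For fixed $j_0$, the duration of those stages on $\Omega$ is bounded in $\mu$-probability, by (A8) and (A2). The exceptional event can be made arbitrarily unlikely by choosing $j_0$ large. Hence $N-K$ is bounded in probability.

Finally, on $\Omega\cap\mathcal G$ each of the $k^*$ refusals in the good stages has $\underline v_t\ge ve^{-a_n}$. Therefore
$$E_\mu D\ge(n-2)\,e^{-a_n}\big(m-C\eta_n^{1/2}\big).$$
Divide by $K$, let $\delta\to1$, and then let $j_0\to\infty$. This gives $\liminf E_\mu D/K\ge m$. Theorem 1(b) gives the matching upper bound, which proves (c). QED
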